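# Limits of Rank-One Surrogates for Explaining Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The qSHAP method explains a parametrized quantum circuit (PQC) by replacing it with a polynomial in rank-one form. For $n$ features, each encoded once, this polynomial is built from all $3^n$ Fourier modes. We ask how much a better choice of terms can save. For every such circuit, no surrogate with $p$ directions beats the $(2n+1)p$ largest Fourier modes, whatever its degree and coefficients. The error here is a weighted mean square on $[-2\pi,2\pi]^n$. At a fixed small error, the worst single-qubit circuit then needs $(2.624\ldots)^{n+o(n)}$ directions. For uniform error and circuits with one encoding layer, the worst case is $2^n$ up to polynomial factors. On $[-\pi,\pi]^n$ the comparison with Fourier modes can fail, but a single qubit still forces exponential rank. The lower bounds carry over to the total error of the SHAP values of any surrogate that is built once and used for all inputs.

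## I. Introduction

Feature attributions tell the user of a model which inputs drove a prediction. For a quantum model every evaluation costs device time, so it is attractive to build one classical surrogate and explain that instead. Steinmüller, Schulz, Graf and Herr [1] do this with qSHAP. They write the circuit as a Fourier series, expand each mode into powers of a linear form, and compute the SHAP values of the resulting polynomial. The bottleneck is the number of modes. They propose to look for efficient rank-one approximations of PQCs, which would make the whole method efficient.

In this paper we show that such approximations do not exist in general, and we determine how small the rank can be for each circuit.

**Definition 1 (PQC).** A PQC on $N$ qubits applies fixed unitaries and single-qubit Pauli rotations $e^{-i\varphi_j\sigma/2}$ to $|0\cdots0\rangle$. Its output $f(\varphi_1,\ldots,\varphi_n)$ is the expectation of a Hermitian observable of norm at most $1$.

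**Remark 2.** If feature $j$ enters $K_j\ge1$ rotations, then [2]

$$f(\varphi)=\sum_{\omega\in\Omega}c_\omega e^{i\langle\omega,\varphi\rangle},\qquad \Omega=\prod_{j=1}^n\{-K_j,\ldots,K_j\}.$$

We put $D=1+2\sum_jK_j$. Theorem 4, Lemma 6 and Proposition 8 allow re-uploading. Everywhere else $K_j=1$, so that $|\Omega|=3^n$ and $D=2n+1$.

**Definition 3 (Surrogate).** A surrogate of rank $p$ is a sum of ridge functions

$$g(\varphi)=\sum_{k=1}^p h_k(\langle v_k,\varphi\rangle).$$

In each term, either $v_k\in\mathbb R^n$ and $h_k$ is continuous, or $v_k\in\mathbb C^n$ and $h_k$ is a polynomial. The pairing is bilinear, and $h_k$ may take complex values.

This covers every polynomial in rank-one form with $p$ vectors, with no bound on degrees or coefficients.

Let $u,w$ be independent and uniform on $Q=[-\pi,\pi]^n$. We use two root-mean-square (RMS) norms,

$$\|F\|^2=\mathbb E|F(u+w)|^2,\qquad \|F\|_Q^2=\mathbb E|F(u)|^2 .$$

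They agree on $2\pi$-periodic functions. The first is at most the maximum of $|F|$ on $2Q=[-2\pi,2\pi]^n$, which is one period of the gates and two periods of the output.

Let $r_\epsilon(f)$ be the least rank of a surrogate with $\|f-g\|\le\epsilon$. Let $E_m(f)$ be the error left after keeping the $m$ largest Fourier modes, and let $s_\epsilon(f)$ be the least $m$ with $E_m(f)\le\epsilon$.

**Theorem 4 (Wave vectors are almost optimal).** *For every PQC and every surrogate $g$ of rank $p$,*

$$\|f-g\|\ \ge\ E_{Dp}(f).$$

*Consequently $s_\epsilon(f)/D\le r_\epsilon(f)\le s_\epsilon(f)$ for every $\epsilon\ge0$.*

Thus the directions used in [1] are the right ones for every circuit, up to the factor $D$. What remains is to count the modes that matter. We obtain the following worst-case ranks.

| Circuits | Error | Worst-case rank |
|---|---|---|
| One qubit (Theorem 9) | RMS, fixed $\epsilon\le 1/4$ | $(9/4^{8/9})^{n+o(n)}$ |
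| One encoding layer (Theorem 11) | uniform on $Q$, fixed $\epsilon\le1/2$ | $2^n$, up to polynomial factors |
| Fixed $N\ge4$ qubits (Theorem 12) | RMS, $\epsilon=2^{-N-2}$ | base at least $(2\sqrt2)^{1-2^{3-N}}$ and below $3$ |
| Arbitrary (Proposition 7) | RMS, $\epsilon=\lVert f\rVert/2$ | $3^n$, up to a factor $O(n)$ |

## II. Literature Review

Explanations of quantum models are surveyed in [3]. Fourier surrogates were studied in [4], tensor-network surrogates in [5], and surrogates on small patches in [6]. Jerbi et al. [7] separate single-qubit circuits from linear models with a fixed feature map. A rank-one surrogate is not of that kind, since its directions are chosen after the circuit is known. The weights $(\frac14,\frac12,\frac14)$ behind Theorem 12 are the frequency redundancies studied in [8].

Lower bounds for sums of ridge functions mostly come from the theory of shallow networks. Eldan and Shamir [9] and Venturi et al. [10] use the fact that the Fourier transform of a ridge function lives on a line. Their input distributions have heavy tails, which excludes polynomials of high degree. The bounds in [11–13] restrict the weights or the profiles.

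The closest work is that of Zhu and Ren [14]. They prove an exponential lower bound against unrestricted ridge functions on a uniform cube, by bounding the rank of a matrix of test integrals. Their target is built for that test. They also find the worst-case ReLU width for Lipschitz functions, up to constant factors in the exponent. Our proof is a rank argument too, in the tradition of Sylvester's catalecticant. It uses a different matrix, whose singular values are exactly the moduli of the Fourier coefficients. This fixes the rank of *every* trigonometric polynomial up to the factor $D$, and so it yields exact exponents. We know of no earlier comparison of this kind on a bounded domain.

Several ingredients are known. The link between Fourier coefficients and the spectrum of $f(u+w)$ is standard for Boolean functions [15]. Our examples are matrix products in the style of Rudin and Shapiro [16]. The algorithm is that of Kushilevitz and Mansour [17], and sparse Fourier surrogates were used for SHAP in [18]. Sparsification by sampling goes back to Maurey and Barron [19].

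## III. Review of Baseline SHAP

### A. Definition

Fix an input $x$ and a baseline $b$. Let $y_S$ agree with $x$ on $S$ and with $b$ elsewhere. The Baseline SHAP value of feature $e$ is

$$\operatorname{Sh}_F(e)=\sum_{S\not\ni e}\frac{|S|!\,(n-1-|S|)!}{n!}\big(F(y_{S\cup\{e\}})-F(y_S)\big).$$

These values sum to $F(x)-F(b)$. For a single mode $F=e^{i\langle\omega,\cdot\rangle}$, Owen's formula [20] gives

$$\operatorname{Sh}_F(e)=(e^{i\omega_ex_e}-e^{i\omega_eb_e})\int_0^1\prod_{j\ne e}\big(te^{i\omega_jx_j}+(1-t)e^{i\omega_jb_j}\big)\,dt.\tag{1}$$

The integrand is a polynomial in $t$, so each mode costs polynomial time.

### B. From Attributions to Function Values

One might hope that a poor approximation of $f$ could still have the right SHAP values. The next lemma rules this out in two settings.

**Lemma 5.** *Let $g$ have rank $p\ge1$.*

1. *For each baseline $b$ there is a surrogate $\tilde g$ of rank $p$ such that, at every input $x$,*
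$$\sum_e|\operatorname{Sh}_f(e)-\operatorname{Sh}_g(e)|\ge|f(x)-\tilde g(x)|.$$
2. *Let $g$ instead be a surrogate for the PQC $\cos(\varphi_0)f(\varphi)$, which has one more feature. There is a surrogate $\tilde g$ of rank $p$ such that, at input $(0,\varphi)$ and baseline $(\pi,\varphi)$, the SHAP value of feature $0$ is wrong by exactly $2|f(\varphi)-\tilde g(\varphi)|$.*

*Proof.* For the first part, sum over $e$ and take $\tilde g=g+f(b)-g(b)$. The constant can be absorbed into $h_1$. For the second, only feature $0$ changes, so take $\tilde g(\varphi)=\frac12(g(0,\varphi)-g(\pi,\varphi))$. ∎

Every lower bound below therefore applies to the total attribution error at a fixed baseline. It also applies to the error in a single attribution when the baseline may vary.

## IV. Rank-One Surrogates for PQCs

### A. Mathematical Results

The ridge functions with a given direction form an infinite-dimensional space. The key fact is that the spectrum of a PQC sees only $D$ of these dimensions.

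**Lemma 6.** *For each direction $v$ there is a subspace $V_v\subseteq\mathbb C^\Omega$ of dimension at most $D$ that contains*

$$\Big(\mathbb E\big[h(\langle v,u\rangle)\,e^{-i\langle\omega,u\rangle}\big]\Big)_{\omega\in\Omega}$$

*for every profile $h$ allowed in Definition 3.*

The proofs of this lemma and of Theorem 4 are in Appendix B. The factor $D$ cannot be lowered in general. For $n=1$ every output has rank one, while the PQC $\cos^{2K}(\varphi/2)$ with $K$ uploads has $D=2K+1$ nonzero modes.

The next example shows that all $3^n$ modes can matter. It also shows that one period of the output is too small a domain for Theorem 4.

**Proposition 7 (A flat spectrum).** *The function*

$$F_n(\varphi)=\operatorname{Re}\Big[e^{i\pi/4}\prod_{j=1}^n\frac{1+2i\sin\varphi_j}{3}\Big]$$

*is the output of a PQC with $O(n)$ qubits, and $\|F_n\|^2=3^{-n}/2$.*

1. *If $\|F_n-g\|\le\|F_n\|/2$, then $g$ has rank at least $\frac34\cdot3^n/(2n+1)$.*
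2. *There is a constant $\beta<3$ such that, for all $0<\epsilon\le1$, some $g$ of rank $O(\beta^n/\epsilon^2)$ has $\|F_n-g\|_Q\le\epsilon\|F_n\|$.*

### B. Algorithmic Description and Runtime

By Theorem 4, a search over all rank-one decompositions can be replaced by a search for large Fourier coefficients. For a prefix $a$ of a wave vector, let $W(a)$ be the sum of $|c_\omega|^2$ over all $\omega$ that extend $a$.

**Algorithm 1.** The inputs are a target rank $p\ge1$ and a tolerance $0<\eta\le1$.

1. Set $\tau=\eta^2/(2Dp)$ and start from the empty prefix.
2. For $j=1,\ldots,n$, extend each stored prefix by one entry in all possible ways. Estimate each $W(a)$ to within $\tau/4$, and keep $a$ if its estimate is at least $3\tau/4$.
3. Estimate the surviving coefficients to within $\eta\sqrt\tau/2$. Return the resulting Fourier sum $g$, whose SHAP values are given by (1).

**Proposition 8.** *Assume that shot noise is the only noise. Algorithm 1 uses $\operatorname{poly}(D,p,1/\eta,\ln(1/\delta))$ shots and time. With probability at least $1-\delta$ it returns at most $4Dp/\eta^2$ modes, and*

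$$\|f-g\|^2\le\|f-g^*\|^2+\eta^2\quad\text{for every surrogate }g^*\text{ of rank }p.$$

So whenever a surrogate of polynomial rank exists, one of polynomial rank and almost the same error can be found efficiently.

### C. Open Issues and Further Direction

We have not found the exact worst-case base at fixed error for $N\ge2$ qubits. Our gap below $3$ shrinks as $N$ grows, and we do not know whether it must. We also do not know whether the factor $2n+1$ is needed without re-uploading. Finally, our bounds concern surrogates that are built once, as in qSHAP. They do not restrict a method that starts afresh for each input.

## V. Examples

The experiments in [1] use two designs. One uploads the features in sequence on a single qubit, and the other uploads them in one layer. We extend both to $n$ features and then consider a general fixed number of qubits.

### A. Single-qubit classifier

Take any single-qubit PQC with a Pauli observable. After the fixed gates are moved to the end, feature $j$ rotates the Bloch sphere about some axis $a_j$. Let $\theta_j$ be the angle between $a_j$ and $a_{j+1}$. With $c=\cos\theta$ and $s=\sin\theta$, define

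$$W_\theta=\begin{pmatrix}\frac{c+1}2&-\frac s{\sqrt2}&\frac{c-1}2\\[2pt] \frac s{\sqrt2}&c&\frac s{\sqrt2}\\[2pt] \frac{c-1}2&-\frac s{\sqrt2}&\frac{c+1}2\end{pmatrix},$$

with rows and columns indexed by $1,0,-1$. This matrix is orthogonal. Its squared entries form a symmetric stochastic matrix $P_\theta$ with entropy rate

$$H(\theta)=-\tfrac13\sum_{a,b}P_\theta(a,b)\ln P_\theta(a,b).$$

Let $f_{n,\theta}$ be the circuit that alternates $R_x(\varphi_j)$ with $R_y(\theta)$ and then measures $Z$. The single-qubit classifier of [1] is the case $n=2$.

**Theorem 9 (Rank of single-qubit circuits).** *For $n\ge2$ and $0<\epsilon\le\|f\|/2$,*

$$\ln r_\epsilon(f)=\sum_{j=1}^{n-1}H(\theta_j)+O\!\left(\frac{\sqrt{n\ln n}}{\epsilon}\right),$$

*with an absolute implied constant. The upper bound holds for all $0<\epsilon\le1$. The maximum of $e^{H(\theta)}$ is $9/4^{8/9}=2.624\ldots$, attained at $\cos\theta=1/3$. Since $\|f_{n,\theta}\|\ge1/2$, this is the worst-case base for every fixed $\epsilon\le1/4$.*

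The rank stays exponential on a single period with the uniform distribution.

**Proposition 10.** *Let $n$ be even, $\cos\theta=1/3$ and $f=f_{n,\theta}$. Then $\|f\|_Q^2\ge5/18$, and every surrogate of rank $p$ satisfies*

$$\|f-g\|_Q^2\ \ge\ \|f\|_Q^2-\tfrac9{16}(n+1)\,p\,(2/3)^n .$$

For an $8\times8$ image, halving the mean square error of the zero function already takes more than $8\cdot10^8$ directions.

### B. One-layer classifiers

A circuit has *one encoding layer* if its $n$ feature rotations act at the same time on distinct qubits. The unitaries before and after them are arbitrary. The two- and four-qubit classifiers of [1] have this form.

**Theorem 11.** *Fix $0<\epsilon\le1/2$. Every circuit with one encoding layer is uniformly within $\epsilon$ of a sum of $O(n^22^n)$ Fourier modes. For one such circuit, every surrogate that is uniformly within $1/2$ on $Q$ has rank at least $c\,2^n/n^3$, where $c>0$ is absolute.*

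For this design and uniform error, the count $3^n$ can thus be improved to about $2^n$ and no further.

### C. Few-qubit classifiers

**Theorem 12.** *Fix the number of qubits $N$.*

1. *There is $\beta_N<3$ such that, for fixed $\epsilon>0$, every $N$-qubit PQC is uniformly within $\epsilon$ of a sum of $O(\beta_N^n)$ Fourier modes.*
2. *If $N\ge4$ and $n$ is large, some $N$-qubit PQC has*
$$r_\epsilon(f)\ge c_N\,(2\sqrt2)^{(1-2^{3-N})n}/n\qquad\text{for }\epsilon=2^{-N-2},$$
*where $c_N>0$ depends only on $N$.*

### D. Rank vs. Explainability

The single-qubit circuits are easy to explain by other means. Formula (1) remains valid when the scalar factors are replaced by the $3\times3$ Bloch rotations, kept in circuit order. This gives their exact SHAP values in polynomial time, a special case of the tensor-train algorithms in [21]. The exponential cost is therefore caused by the rank-one form.

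## VI. Conclusion

On two periods, free directions, high degrees and large coefficients together save at most a factor $2n+1$ over the largest Fourier modes. The rank-one approach to SHAP is therefore efficient on this domain precisely for circuits that are close to Fourier-sparse. A single qubit can be exponentially far from that, and we have found the exact exponent. A general and efficient explainer for PQCs will need a different representation.

## Appendix A: The Circuits

**The flat circuit.** Prepare a control qubit in $|+\rangle$. Give each feature a work qubit and a register in the uniform superposition of three labels $l=1,0,-1$. If the control has value $z$, set the work qubit to $z$, $0$ or $1-z$, respectively. Apply $R_z(\varphi_j)$ to the work qubit and uncompute it. Apply $Z$ to the control if $l=-1$. On the control we then have

$$\langle X+iY\rangle=\prod_j\frac{1+e^{i\varphi_j}-e^{-i\varphi_j}}3 .$$

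Measuring $(X-Y)/\sqrt2$ gives $F_n$.

**The Pauli circuits.** Let $A_j,B_j$ be non-identity Pauli strings on $N-1$ qubits, and put

$$S_j=|0\rangle\langle0|\otimes A_j-|1\rangle\langle1|\otimes\overline{B_j}.$$

This is a traceless Hermitian involution. Hence $e^{-i\varphi_jS_j/2}$ is a single-qubit rotation conjugated by a fixed unitary. Apply these gates to $|+\rangle|0\rangle$. For basis states $z,z'$, the operator $|1,z'\rangle\langle0,z|$ has expectation $F/2$, where

$$F(\varphi)=\langle z,z'|\prod_{j=n}^1e^{-i\varphi_j(A_j\otimes I+I\otimes B_j)/2}\,|0,0\rangle.\tag{A1}$$

Twice its Hermitian part and twice its anti-Hermitian part have norm $1$. So $\operatorname{Re}F$ and $\operatorname{Im}F$ are outputs of $N$-qubit PQCs.

## Appendix B: Proof of Theorem 4 and Proposition 8

We use the Eckart–Young theorem [22] throughout. If $M'$ has rank at most $m$, then $\|M-M'\|_F^2$ is at least the sum of the squared singular values of $M$ after the $m$ largest.

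*Proof of Lemma 6.* For $y\in\mathbb C$ and an integer $|k|\le K$,

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(y-k)t}\,dt=\frac{(-1)^k\sin\pi y}{\pi(y-k)}=\Gamma_K(y)\,q_{K,k}(y),$$

where

$$\Gamma_K(y)=\frac{\sin\pi y}{\pi\prod_{|l|\le K}(y-l)},\qquad q_{K,k}(y)=(-1)^k\prod_{|l|\le K,\ l\ne k}(y-l).$$

The function $\Gamma_K$ is entire and does not depend on $k$. The polynomial $q_{K,k}$ has degree $2K$.

For the profile $h(t)=e^{ist}$, the vector in the lemma is therefore the scalar $\prod_j\Gamma_{K_j}(sv_j)$ times

$$q(s)=\Big(\prod_jq_{K_j,\omega_j}(sv_j)\Big)_{\omega\in\Omega}.$$

This is a vector-valued polynomial in $s$ of degree at most $D-1$. Let $V_v$ be the span of its $D$ coefficient vectors. Then the claim holds for all exponential profiles.

Differentiating at $s=0$ proves it for polynomial profiles. For real $v$, polynomials are uniformly dense in the continuous functions on the interval $\langle v,Q\rangle$. Since $V_v$ is closed, the claim follows for continuous profiles. ∎

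By an affine change of variables, the lemma holds on any box with the Fourier basis of that box.

*Proof of Theorem 4.* For a continuous function $F$ on $2Q$, define the matrix

$$T_F(\omega,\omega')=\mathbb E\big[F(u+w)\,e^{-i\langle\omega,u\rangle-i\langle\omega',w\rangle}\big],\qquad\omega,\omega'\in\Omega.$$

Bessel's inequality gives $\|T_F\|_F\le\|F\|$. By orthogonality, $T_f$ is diagonal with entries $c_\omega$.

Now let $F=h(\langle v,\cdot\rangle)$. For fixed $w$, the function $u\mapsto F(u+w)$ is a ridge function with the same direction and a shifted profile. Its coefficient vector lies in $V_v$. Each column of $T_F$ is an integral of such vectors, so $T_F$ has rank at most $D$.

Hence $T_g$ has rank at most $Dp$, and

$$\|f-g\|\ge\|T_f-T_g\|_F\ge E_{Dp}(f).$$

This gives $s_\epsilon\le Dr_\epsilon$. Each mode is a ridge function, so $r_\epsilon\le s_\epsilon$. ∎

*Proof of Proposition 8.* Let $a$ have length $j$. Take $t,t'\in[-\pi,\pi]^j$ and $z\in[-\pi,\pi]^{n-j}$ independent and uniform. Then

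$$W(a)=\mathbb E\big[f(t,z)f(t',z)\,e^{-i\langle a,t-t'\rangle}\big].$$

Two independent shots give an unbiased estimate of modulus at most $1$. One shot does the same for $c_\omega$. By Hoeffding's inequality, polynomially many shots make all estimates accurate with probability at least $1-\delta$.

In that event every prefix with $W(a)\ge\tau$ is kept, and every kept prefix has $W(a)\ge\tau/2$. Since $\|f\|\le1$, at most $2/\tau$ prefixes survive each round.

Each omitted mode has $|c_\omega|^2<\tau$. The omitted modes thus have total weight at most $E_{Dp}(f)^2+Dp\tau$. By Theorem 4 this is at most $\|f-g^*\|^2+\eta^2/2$. The errors in the kept coefficients add at most $(2/\tau)\,\eta^2\tau/4=\eta^2/2$. ∎

## Appendix C: Proof of Proposition 7

Every Fourier coefficient of $F_n$ has modulus $3^{-n}|e^{i\pi/4}\pm e^{-i\pi/4}|/2=3^{-n}/\sqrt2$. Hence $E_m(F_n)^2=(1-m/3^n)\|F_n\|^2$ for $m\le3^n$. Theorem 4 gives the first part.

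For the second, let $G(t)=1+e^{it}-e^{-it}$. Let $\mathcal K$ be the closed absolutely convex hull of $\{e^{ist}:s\in\mathbb R\}$ in $C[-\pi,\pi]$. We claim that $G\in B\mathcal K$ for some $B<3$.

Suppose not. For each $B<3$, the Hahn–Banach theorem gives a measure $\nu$ on $[-\pi,\pi]$ such that $\phi(s)=\operatorname{Re}\int e^{ist}d\nu(t)$ satisfies

$$|\phi|\le1\ \text{ on }\mathbb R,\qquad\phi(0)+\phi(1)-\phi(-1)>B.$$

The function $\phi$ extends to an entire function of exponential type at most $\pi$. Such a function, real and bounded by $1$ on $\mathbb R$, obeys $|\phi(z)|\le e^{\pi|\operatorname{Im}z|}$. It also obeys $\phi'^2+\pi^2\phi^2\le\pi^2$ on $\mathbb R$ [23], so $\arccos\phi$ is $\pi$-Lipschitz.

Let $B\to3$. Montel's theorem gives an entire limit $\phi$ with the same Lipschitz property and with $\phi(-1)=-1$ and $\phi(0)=\phi(1)=1$. The first two values force $\phi(s)=\cos\pi s$ on $[-1,0]$, and hence everywhere. This contradicts $\phi(1)=1$ and proves the claim.

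We may assume $B\ge\sqrt3$. Taking products, $\prod_jG(\varphi_j)/3$ is a uniform limit on $Q$ of combinations of plane waves whose coefficients have absolute sum at most $(B/3)^n$. Sample $p$ terms from such a combination, with probabilities proportional to the moduli of the coefficients. The expected squared error is at most $(B/3)^{2n}/p$.

For $p=\lceil4(B^2/3)^n/\epsilon^2\rceil$ this is less than $\epsilon^2\|F_n\|^2$. Multiplying by $e^{i\pi/4}$ and taking real parts increases neither the rank nor the error. So $\beta=B^2/3$ works. ∎

## Appendix D: Proof of Theorem 9 and Proposition 10

**Fourier coefficients.** In the Bloch picture,

$$f=m^{\mathsf T}\mathsf R_{a_n}(\varphi_n)\cdots\mathsf R_{a_1}(\varphi_1)\,r$$

for unit vectors $m,r$. The rotation $\mathsf R_x(\varphi)$ has orthonormal eigenvectors $\xi_0=e_x$ and $\xi_{\pm1}=(e_z\pm ie_y)/\sqrt2$, with eigenvalues $1$ and $e^{\pm i\varphi}$. In this basis $\mathsf R_y(\theta)$ is the matrix $W_\theta$.

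The eigenbases of any two axes at angle $\theta$ have the same overlaps, up to phases. Inserting them gives

$$|c_\omega|^2\le\prod_{j<n}P_{\theta_j}(\omega_j,\omega_{j+1})=:e^{-X(\omega)}.\tag{D1}$$

For $f_{n,\theta}$ we have $m=r=e_z$, and so

$$c_\omega=\tfrac12|\omega_1\omega_n|\prod_{j<n}W_\theta(\omega_{j+1},\omega_j).\tag{D2}$$

The function $\chi(a)=a^2-\frac23$ is an eigenvector of $P_\theta$ with eigenvalue $\lambda=1-\frac32\sin^2\theta$. Writing $|a|=\frac23+\chi(a)$ in (D2) yields

$$\|f_{n,\theta}\|^2=\tfrac13+\tfrac16\lambda^{n-1}\ge\tfrac14.\tag{D3}$$

**Concentration.** The weights $\mu(\omega)=\frac13e^{-X(\omega)}$ are the law of a Markov chain with uniform marginals. Under $\mu$, the mean of $X$ is $\bar H=\sum_jH(\theta_j)$. We show that its variance is $O(n\ln n)$.

Row $a$ of $P_{\theta_j}$ has entropy $H(\theta_j)+\delta_j\chi(a)$, where $\delta_j$ is the difference between the entropies of rows $1$ and $0$. Thus

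$$X-\bar H=Y+\sum_j\delta_j\chi(\omega_j).$$

Here $Y$ is a martingale whose increments have bounded second moments, so $\operatorname{Var}Y=O(n)$.

Put $t_j=\sin^2\theta_j$. Every row of $P_{\theta_j}$ has an entry that is at least $1-t_j$. Together with $t\ln(1/t)\le t\ln n+1/n$, this gives

$$|\delta_j|\le t_j\ln(2en)+1/n.$$

Also $|\delta_j|\le\ln3$, and the eigenvalues satisfy $|\lambda_j|\le1-t_j/2$. For $i\le j$ we therefore have

$$|\mathbb E\,\chi(\omega_i)\chi(\omega_j)|\le\prod_{i\le k<j}(1-t_k/2).$$

A telescoping sum shows that

$$\sum_{j\ge i}|\delta_j|\prod_{i\le k<j}(1-t_k/2)\le2\ln(2en)+1.$$

Multiplying by $|\delta_i|$ and summing over $i$ proves the variance bound.

**Counting modes.** Let $\Delta=C\sqrt{n\ln n}/\epsilon$ for a large absolute constant $C$. By (D1) and Chebyshev's inequality, the modes with $|X-\bar H|>\Delta$ have total weight $\sum|c_\omega|^2\le\epsilon^2$.

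There are at most $3e^{\bar H+\Delta}$ other modes, so $s_\epsilon\le3e^{\bar H+\Delta}$. Each of them has weight at most $e^{\Delta-\bar H}$. If $\|f\|\ge2\epsilon$, it follows that

$$E_m(f)^2\ge3\epsilon^2-me^{\Delta-\bar H},$$

and so $s_\epsilon\ge2\epsilon^2e^{\bar H-\Delta}$. Theorem 4 now gives the formula for $\ln r_\epsilon$.

**The maximum.** The entropy rate depends only on $c=|\cos\theta|$. Differentiation gives $dH/dc=-\frac43\psi(c)$, where

$$\psi(c)=\operatorname{artanh}c-\tfrac c2\ln(1-c^2)+c\ln c.$$

The first two terms together have a power series with nonnegative coefficients, so $\psi$ is strictly convex on $[0,1)$. It vanishes at $0$ and at $1/3$. Hence $H$ increases on $[0,1/3]$ and decreases afterwards.

At $c=1/3$, every row of $P_\theta$ is a permutation of $(\frac49,\frac49,\frac19)$. So $H=\ln9-\frac89\ln4$ there. This proves Theorem 9. ∎

*Proof of Proposition 10.* Here $\lambda=-1/3$, so (D3) gives $\|f\|_Q^2\ge5/18$.

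Let $I$ be the set of indices congruent to $0$ or $1$ modulo $4$, and let $J$ be its complement. For a function $F$ on $Q$, arrange its Fourier coefficients on $\Omega$ as a matrix $M_F$, with rows $\omega_I$ and columns $\omega_J$.

Apply Lemma 6 to the $n/2$ variables in $I$, and integrate over those in $J$ as in Appendix B. This shows that $M_g$ has rank at most $(n+1)p$.

Each of the pairs $(1,2),(3,4),\ldots,(n-1,n)$ has one index in $I$ and one in $J$. Each of the other $n/2-1$ neighbouring pairs lies inside $I$ or inside $J$. By (D2), we can write $M_f=\frac12\Lambda U\Lambda'$. Here $U$ is a tensor product of orthogonal matrices, and $\Lambda,\Lambda'$ are diagonal.

All entries of $W_\theta$ have modulus at most $2/3$, so $\|\Lambda\|_{\rm op}\|\Lambda'\|_{\rm op}\le(2/3)^{n/2-1}$. Hence $\|M_f\|_{\rm op}^2\le\frac9{16}(2/3)^n$. Bessel's inequality and the Eckart–Young theorem give

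$$\|f-g\|_Q^2\ge\|M_f-M_g\|_F^2\ge\|f\|_Q^2-(n+1)p\,\|M_f\|_{\rm op}^2.\qquad∎$$

## Appendix E: Proof of Theorems 11 and 12

**Lemma 13 (Sampling).** *Let $\sum_\omega|c_\omega|\le L$ with $L\ge1$, and let $0<\epsilon\le1$. Then $f$ is uniformly within $\epsilon$ of a sum of $O(L^2\epsilon^{-2}n\ln(2nL/\epsilon))$ modes.*

*Proof.* Sample modes with probabilities proportional to $|c_\omega|$, and average the unbiased one-term estimates of $f$. Each has modulus at most $L$. Both $f$ and the average are $L$-Lipschitz in the $\ell_1$ norm. It therefore suffices to reach error $\epsilon/2$ on a grid of spacing at most $\epsilon/(4nL)$ in $Q$. Hoeffding's inequality and a union bound finish the proof. ∎

*Proof of Theorem 11, upper bound.* Decompose the state before the encoding layer as $\sum_z\alpha_z\psi_z$. Here $z\in\{\pm1\}^n$, and the $\psi_z$ are orthonormal joint eigenvectors of the $n$ generators.

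Absorb the later gates into the observable $O$, and put $O_{zz'}=\langle\psi_z|O|\psi_{z'}\rangle$. Then

$$f=\sum_{z,z'}\overline{\alpha_z}\,\alpha_{z'}\,O_{zz'}\,e^{i\langle z-z',\varphi\rangle/2}.$$

By Cauchy–Schwarz, $\sum_\omega|c_\omega|$ is at most the Frobenius norm of $(O_{zz'})$. This matrix is a contraction of size $2^n$, so its Frobenius norm is at most $2^{n/2}$. Now apply Lemma 13.

*Lower bound.* We may take $n$ even, since an unused feature can be added. Apply $R_x(\varphi_j)$ to qubit $j$, measure all qubits, and output $(-1)^{q(z)}$ with $q(z)=z_1z_2+\cdots+z_{n-1}z_n$. The matrix

$$M(z,z')=f(\pi z-\pi z')=(-1)^{q(z+z')},\qquad z,z'\in\{0,1\}^n,$$

is a Hadamard matrix. Also $|\partial_jf|\le1$, by Bernstein's inequality.

Lemma 6 does not apply to point values, so we smooth them. On the unit interval, take the periodic Fejér density of degree $K-1$ and centre it at distance $\delta=1/(2\sqrt K)$ from a chosen endpoint. At circular distance $t$ from its centre it is at most $1/(4Kt^2)$. So it puts mass at most $1/\sqrt K$ beyond distance $\delta$, and its mean distance from the endpoint is at most $2/\sqrt K$.

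Rescaling and taking products gives, for each $z$, a random point $U_z\in[0,\pi]^n$ with

$$\mathbb E\|U_z-\pi z\|_1\le2\pi n/\sqrt K.$$

Choose $K=\lceil64\pi^2n^2\rceil$, and put $M'(z,z')=\mathbb E\,g(U_z-\pi z')$. All arguments of $g$ lie in $Q$. Hence every entry of $M-M'$ has modulus at most $\frac12+\frac14$.

Column $z'$ of $M'$ is a fixed linear image of the Fourier coefficients of $u\mapsto g(u-\pi z')$ on $[0,\pi]^n$. Only degrees below $K$ in each variable occur. By Lemma 6, $M'$ has rank at most $2nKp$.

All singular values of $M$ equal $2^{n/2}$. The Eckart–Young theorem gives

$$(2^n-2nKp)\,2^n\le\tfrac9{16}\,4^n,$$

and so $p\ge c\,2^n/n^3$. ∎

*Proof of Theorem 12, part 1.* Put $d=2^N$ and move the fixed gates to the end. Each feature then acts through $e^{-i\varphi S/2}$, where $S=P^+-P^-$ is an involution. Conjugation by this gate is $\sum_ae^{ia\varphi}\Phi_a$, with

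$$\Phi_{\pm1}(A)=P^\mp AP^\pm,\qquad\Phi_0(A)=P^+AP^++P^-AP^-.$$

These three maps are complementary orthogonal projections for the Frobenius inner product. In the trace norm,

$$\|\Phi_1A\|_1+\|\Phi_{-1}A\|_1=\tfrac12\|A-SAS\|_1\le\|A\|_1.$$

Choose $k$ with $(2/\sqrt3)^k\ge2\sqrt d$. Let $\Phi_\omega$ be the composition over any $k$ consecutive features, and let $\|A\|_F=1$. Then $y_\omega=\|\Phi_\omega A\|_F$ defines a unit vector in $\mathbb R^{3^k}$. By the trace-norm inequality, its entries on $\{\pm1\}^k$ sum to at most $\|A\|_1\le\sqrt d$.

For the constant unit vector $y^0$, the same entries sum to $(2/\sqrt3)^k$. Cauchy–Schwarz gives $\|y-y^0\|_2^2\ge\frac14(2/3)^k$. Hence

$$\sum_\omega\|\Phi_\omega A\|_F=3^{k/2}\langle y,y^0\rangle\le\gamma\,3^{k/2},\qquad\gamma=1-\tfrac18(2/3)^k.$$

Apply this to each full block of $k$ features. Each remaining feature costs a factor of at most $\sqrt3$, and the observable has Frobenius norm at most $\sqrt d$. So

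$$\sum_\omega|c_\omega|\le\sqrt d\;3^{n/2}\,\gamma^{\lfloor n/k\rfloor}.$$

By Lemma 13, any $\beta_N$ strictly between $3\gamma^{2/k}$ and $3$ works.

*Part 2.* Now put $d=2^{N-1}$. In (A1), choose the non-identity Pauli strings $A_j,B_j$ independently and uniformly.

Starting from $|0,0\rangle$, measure $-(A_j\otimes I+I\otimes B_j)/2$ for $j=1,\ldots,n$. Let $\zeta_\omega$ be the unnormalized state after the outcomes $\omega$, which have probability $\mu(\omega)=\|\zeta_\omega\|^2$. The Fourier coefficients of $F$ are $\langle z,z'|\zeta_\omega\rangle$.

Each eigenprojector is a Pauli projector or a product of two commuting ones. So the state is always a stabilizer state. Call step $j$ *good* if none of $A_j\otimes I$, $I\otimes B_j$ and $A_j\otimes B_j$ stabilizes the current state up to sign. At a good step all three have expectation zero, and the outcome has law $(\frac14,\frac12,\frac14)$.

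At most $d-1$ non-identity Pauli strings on one side commute pairwise, and the stabilizer group has $d^2$ elements. So, given the past, a step fails to be good with probability at most

$$\frac2{d+1}+\frac1{d^2-1}\le\frac3d.$$

Let $Y_j$ be minus the binary logarithm of the conditional outcome probability at a good step, and $0$ otherwise. Then $0\le Y_j\le2$, the conditional mean of $Y_j$ is at least $\frac32(1-3/d)$, and $-\log_2\mu(\omega)\ge\sum_jY_j$.

Put $R=2^{\frac32(1-4/d)n}$. By Azuma's inequality, $\mu(\omega)\le1/R$ with probability tending to $1$. For large $n$ we can thus fix the Pauli strings so that the set $\mathcal G=\{\omega:\mu(\omega)\le1/R\}$ has $\mu(\mathcal G)\ge1/2$.

One of the $d^2$ pairs $(z,z')$ then has $\sum_{\omega\in\mathcal G}|\langle z,z'|\zeta_\omega\rangle|^2\ge1/(2d^2)$. Each term of this sum is at most $1/R$. For $m=\lfloor R/(8d^2)\rfloor$ we obtain

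$$E_m(\operatorname{Re}F)+E_m(\operatorname{Im}F)\ge E_{2m}(F)\ge\frac1{2d}.$$

So one of the two PQCs has $E_m\ge1/(4d)>2^{-N-2}$. By Theorem 4, its rank at error $2^{-N-2}$ exceeds $m/(2n+1)$. Since $4/d=2^{3-N}$, this is the stated bound. ∎
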